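# The Entropy of the Linear Regions of a ReLU Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charisopoulos and Maragos sample the linear regions of a layer by maximizing Gaussian functionals over its Newton polytope, so that each region is drawn with probability proportional to a solid angle. We ask how large the entropy of this distribution can be for a ReLU layer with $n$ inputs and $m>n$ units. Up to $m=2n$, a layer can realize at least half of the $2^m$ activation patterns, so counting regions leaves room for nearly $m$ bits. We prove that the supremum over all weights and biases is
$$m\log 2-\kappa\,(m-n)-\Theta\!\left(\frac{(m-n)^2}{m}\right),\qquad \kappa=\frac12\log\frac{\pi}{\pi-2}-\frac1\pi=0.18784\ldots,$$
with absolute implied constants. Thus at least $\kappa/\log 2\approx0.271$ bits are lost per unit beyond the input dimension, starting with the first, and this constant is optimal. The upper bound follows from a dimension-free spectral inequality for the signs of an arbitrary centered Gaussian vector.

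## 1 Introduction

A layer of $m$ rectifier units on $\mathbb R^n$ has at most $\sum_{j\le n}\binom mj$ linear regions, with equality in general position [15]. Charisopoulos and Maragos [5] derive this bound by identifying the regions with the upper vertices of a zonotope, the Newton polytope of the layer. They observe that the solid angles of its normal cones form a probability distribution, and they enumerate regions by sampling from it.

The number of regions is the size of the support of this distribution. Its entropy measures how many regions effectively share the samples. For $m\le n$, orthogonal weights make all $2^m$ patterns equally likely. The count hardly changes when $m$ passes $n$: by Cover's calculation [6], almost all patterns survive until $m$ is close to $2n$. Can the weights be chosen so that the entropy survives as well? If not, what is the least possible loss?

The paper is organized as follows.

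1. In Section 3 we show that every ReLU layer loses at least $\kappa(m-n)$ nats relative to $m\log 2$. More generally, every small eigenvalue of a Gaussian correlation matrix forces a loss in the entropy of the signs. No incoherence, conditioning or randomness is assumed.
2. In Section 4 we show that layers built from regular simplices attain the constant $\kappa$ asymptotically. The two bounds also agree on the order of the next term.

### 1.1 Notation and terminology

Logarithms are natural, and $H$ is Shannon entropy. For matrices, $\langle A,B\rangle=\operatorname{tr}A^\top B$, the Frobenius and operator norms are $\|A\|_F$ and $\|A\|$, and $A\circ B$ is the entrywise product. We write $f(A)$ when $f$ is applied to the eigenvalues and $f[A]$ when it is applied to the entries. A *correlation matrix* is positive semidefinite with unit diagonal. All constants implied by $O(\cdot)$ are absolute. We fix
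$$a=\frac2\pi\approx0.6366198,\qquad \beta=\frac a{1-a}\approx1.7519384,$$
$$L=-\log(1-a)\approx1.0123055,\qquad q=\beta-L\approx0.7396329,$$
so that $2\kappa=L-a=a\beta-q\approx0.3756858$.

### 1.2 Related Work

Gaussian sampling of vertices was analyzed by Damle and Sun [7] and, for zonotopes, by Stinson, Gleich and Constantine [13]. The guarantees in [5] and in the later work of Ergen and Pilanci [8] are stated in terms of the solid angles, which are treated as unknown parameters. Sharp region counts are now available for maxout layers too [11], but they do not concern the sizes of the regions.

The classical way to bound the entropy of a sign pattern is to take the logarithm of the number of patterns, as in [9]. Mo and Heath [10] show that this logarithm is essentially the capacity of a noiseless channel with one-bit outputs, when the input distribution can be chosen freely. For $m\le2n$, counting certifies a loss of at most one bit. For weight matrices with independent random entries, the limiting entropy is given by the replica formula of [2], which does not address the best choice of weights.

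There are also general bounds on the entropy of $M$ signs in terms of their second moments. The log-determinant bound of Wainwright and Jordan [14] exceeds $M\log2$ by a constant multiple of $M$ at independence. Bach's bound [1] is exact there, but it never certifies a loss above $\log(M+1)$. We need a bound that is exact at independence and additive over independent blocks, and Section 3.1 provides one. We have not found the optimal loss per unit determined in earlier work.

We use two classical tools: Sheppard's arcsine formula [12], and the formula for the derivative of entropy along a Markov semigroup (see, e.g., [3]). The idea of treating a sign as a linear term plus noise goes back to Bussgang [4].

## 2 Background

### 2.1 Solid angles and sign patterns

Consider a layer with units $\max(0,w_i^\top x+b_i)$, where $w_i\in\mathbb R^n\setminus\{0\}$ and $1\le i\le m$. Everything below applies equally to leaky ReLUs. The Newton polytope of the layer is the Minkowski sum
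$$P=\bigoplus_{i=1}^m\operatorname{conv}\{0,(b_i,w_i)\}\subset\mathbb R^{n+1}.$$
Algorithm 2 of [5] draws a standard Gaussian vector $g=(g_0,g')\in\mathbb R\times\mathbb R^n$, changes its sign if $g_0<0$, and returns the vertex of $P$ that maximizes it. Let $N_P(v)$ be the normal cone at $v$, and let $\omega$ denote the solid angle, that is, the Gaussian measure. An upper vertex $v$ is returned with probability
$$\pi_v=2\,\omega\big(N_P(v)\cap\{g_0\ge0\}\big).$$
The returned vertex represents the linear region that contains the input $g'/g_0$.

**Definition 1.** The *entropy of the layer* is $-\sum_v\pi_v\log\pi_v$. We write $\mathcal H^n_m$ for its supremum over all layers with $n$ inputs and $m$ units.

**Definition 2.** The *deficit* of a random vector $S\in\{\pm1\}^M$ is $D(S)=M\log2-H(S)$. For a correlation matrix $G$, we set $D(G)=D(\operatorname{sign}X)$, where $X\sim\mathsf N(0,G)$.

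**Lemma 1.** *Let $G$ be the Gram matrix of the $m+1$ unit vectors in the directions $e_0=(1,0)$, $(b_1,w_1),\dots,(b_m,w_m)$. The entropy of the layer equals $m\log2-D(G)$.*

*Proof.* Put $S_0=\operatorname{sign}g_0$ and $S_i=\operatorname{sign}(b_ig_0+w_i^\top g')$. The sampled activation pattern is $(S_0S_i)_{i=1}^m$. The symmetry $g\mapsto-g$ shows that it is independent of the uniform sign $S_0$. Its entropy is therefore $H(S_0,\dots,S_m)-\log2$. ∎

### 2.2 Elements of linear prediction

Let $S\in\{\pm1\}^M$ have mean zero, and let $S_{-i}$ be $S$ with coordinate $i$ deleted. Define
$$R=\mathbb E[SS^\top]-I,$$
a matrix with zero diagonal. When $S$ is the sign vector of $\mathsf N(0,G)$, Sheppard's formula [12] states that
$$G_{ij}=\sin(\pi R_{ij}/2)\qquad(i\ne j).\tag{1}$$

Let $\hat S_i$ be the orthogonal projection of $S_i$, in $L^2$, onto the linear span of the other coordinates. Put $r_i=\mathbb E\hat S_i^2$. Projecting onto a smaller and a larger subspace gives
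$$R_{ij}^2\le r_i\le\mathbb E\mu_i^2,\qquad\text{where }\mu_i=\mathbb E[S_i\mid S_{-i}].\tag{2}$$
If all $r_i<1$, then $I+R$ is positive definite, and the Schur complement formula gives
$$\big((I+R)^{-1}\big)_{ii}=\frac1{1-r_i}.\tag{3}$$

**Lemma 2.** *We have $D(S)\ge D(S_{-i})+r_i/2+r_i^2/12$.*

*Proof.* Expanding the binary entropy function,
$$D(S)-D(S_{-i})=\log2-H(S_i\mid S_{-i})=\mathbb E\sum_{j\ge1}\frac{\mu_i^{2j}}{2j(2j-1)}.$$
Keep two terms and apply Jensen's inequality and (2). ∎

**Definition 3.** We call $S$ *reduced* if $r_i\le9/25$ for every $i$.

Lemma 2 will let us delete coordinates until the vector is reduced, because each deletion accounts for more than $\kappa$ nats.

## 3 Upper bounds on the entropy

The constant $\kappa$ has a simple origin. We can write $\operatorname{sign}X_i$ as $\sqrt a\,X_i$ plus an error of variance $1-a$. If the errors were uncorrelated, each direction in the kernel of $G$ would be an eigenvector of $R$ with eigenvalue $-a$. The signs would have variance $1-a$ in that direction, and $\kappa$ is the relative entropy of $\mathsf N(0,1-a)$ with respect to $\mathsf N(0,1)$.

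However, the errors can be strongly correlated, and the Gaussian entropy formula does not apply to signs. We handle both problems with one spectral quantity, $\operatorname{tr}\varphi(R)$. Let
$$T(u)=\beta u-q+\frac{(u-a)^2}{10},\qquad \tau=\frac{169}{320}.$$
Let $\ell$ be the $C^2$ function with
$$\ell(x)=\frac{x^2}{10}\quad(x\le5/8),\qquad \ell'(x)=\frac9{20}-\frac\tau{1+x}\quad(x\ge5/8).$$
For $x>-1$ we have $\ell''(x)=\min\{1/5,\ \tau/(1+x)^2\}$. The function $T(u)-u^2/10$ is affine and increasing, with root $u_*=0.4303\ldots$. Define
$$\varphi(x)=\begin{cases}T(-x),&x<-u_*,\\ \ell(x),&x\ge-u_*.\end{cases}$$
Thus $\varphi(x)=\max\{T(-x),x^2/10\}$ for $x\le0$. In particular, $\varphi(0)=0$ and $\varphi(-a)=2\kappa$.

### 3.1 From entropy to the spectrum of the signs

Let $\xi$ be a random variable with mean zero and finitely many values, all greater than $-1$. For $0\le p\le1$, put
$$y_p(\xi)=\mathbb E\frac1{1+p\xi}-1=\mathbb E\frac{p^2\xi^2}{1+p\xi}.$$
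This quantity is nondecreasing in $p$. Define also
$$\chi(y)=\frac{3y}{3+2y},\qquad F(\xi)=\int_0^1\chi\big(y_p(\xi)\big)\frac{dp}p.$$

**Lemma 3.** *If $y_1(\xi)\le9/16$, then $F(\xi)\ge\mathbb E\varphi(\xi)$.*

*Proof.* **Reduction to two values.** Let $A$ be the event $\{\xi<-u_*\}$, and let $\bar\xi=\mathbb E[\xi\mid\mathbf 1_A]$. By Jensen's inequality,
$$0\le y_p(\bar\xi)\le y_p(\xi)\le9/16.$$
On this range $\chi'\ge64/121>\tau$. Moreover, $\int_0^1y_p(\xi)\,dp/p=\mathbb E\varphi_0(\xi)$, where $\varphi_0(x)=x-\log(1+x)$. Hence
$$F(\xi)-F(\bar\xi)\ge\tau\big(\mathbb E\varphi_0(\xi)-\mathbb E\varphi_0(\bar\xi)\big)\ge\mathbb E\varphi(\xi)-\mathbb E\varphi(\bar\xi).$$
The last step is Jensen's inequality on $A$ and on its complement. It applies because $\tau\varphi_0(x)-T(-x)$ is convex on $(-1,0]$ and $\tau\varphi_0-\ell$ is convex on $(-1,\infty)$.

It now suffices to treat $\bar\xi$. If $A$ has probability zero, then $\bar\xi=0$ and we are done. Otherwise $\bar\xi$ takes two values $-u$ and $v$, with probabilities $v/(u+v)$ and $u/(u+v)$, where $0.43<u<1$ and $v>0$. Direct calculation gives
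$$y_p(\bar\xi)=\frac{p^2uv}{(1-pu)(1+pv)},\qquad \chi\big(y_p(\bar\xi)\big)=\frac{p^2uv}{\Delta_p},$$
where $\Delta_p=1-p(u-v)-p^2uv/3>0$. The condition $y_1(\bar\xi)\le9/16$ becomes
$$u\le\frac{9(1+v)}{9+25v}.\tag{4}$$
Since $\ell(v)\le v^2/10$, it is enough to prove
$$u(u+v)\,J\ge T(u)+\frac{uv}{10},\qquad\text{where }J=\int_0^1\frac{p\,dp}{\Delta_p}.\tag{5}$$
For any positive continuous function $t$, the Cauchy–Schwarz inequality gives
$$J\ge\frac{\big(\int_0^1p\,t(p)\,dp\big)^2}{\int_0^1p\,t(p)^2\Delta_p\,dp}.\tag{6}$$

**The case $v\le1/4$.** Take $t(p)=1/(1-ap)$. Evaluating the integrals in (6) gives
$$J\ge\frac{\alpha^2}{q-\gamma(u-v)-\gamma'uv},$$
where
$$\alpha=\frac{2\kappa}a\approx0.590126,\qquad \gamma=\frac{q-2\kappa}a\approx0.571687,\qquad \gamma'=\frac{\beta-3L+2a+a^2/2}{3a^2}\approx0.157012.$$
So we must show that
$$\Xi:=\alpha^2u(u+v)-\big(q-\gamma u+(\gamma-\gamma'u)v\big)\Big(T(u)+\frac{uv}{10}\Big)\ge0.$$
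Write $\Xi=\Xi_0+\Xi_1v+\Xi_2v^2$ and $\delta=u-a$. We have the exact identities
$$\alpha u=2\kappa+\alpha\delta,\qquad q-\gamma u=2\kappa-\gamma\delta,\qquad \beta u-q=2\kappa+\beta\delta,\qquad 2\alpha+\gamma=\beta.$$
They give
$$\Xi_0=\Big(\alpha^2+\beta\gamma-\frac{q-\gamma u}{10}\Big)\delta^2\ge1.27\,\delta^2.$$
Next,
$$\Xi_1=\alpha^2u-(\gamma-\gamma'u)T(u)-\frac{u(q-\gamma u)}{10}$$
is a cubic in $\delta$. To four decimals, its coefficients in increasing degree are $0.0206$, $-0.4204$, $0.2851$ and $0.0157$. As $|\delta|<1$, we get $\Xi_1\ge0.02-0.43|\delta|$. Finally, $\Xi_2=-u(\gamma-\gamma'u)/10\ge-0.042$. Minimizing over $|\delta|$, we obtain
$$\Xi\ge0.02\,v-\Big(\frac{0.43^2}{4\cdot1.27}+0.042\Big)v^2\ge0.02\,v-0.08\,v^2\ge0.$$

**The case $v\ge1/4$.** Take $t(p)=1+p/2$. Then (6) gives
$$\frac1J\le\frac{129}{64}-\frac{57}{40}(u-v)-\frac{59}{160}uv\le2.016-1.425(u-v)-0.368\,uv.$$
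By (4) and $u>0.43$, we have $u<0.74$ and $v<3$. On $[0.43,0.74]$ the convex function $T$ satisfies $T(u)\le1.742u-0.731$, as one checks at the endpoints. Thus (5) follows if
$$\Gamma(u,v):=u(u+v)-\big(2.016-1.425(u-v)-0.368\,uv\big)\big(1.742u-0.731+0.1\,uv\big)$$
is nonnegative. The function $\Gamma$ is concave in $v$. Expanding at four values of $v$ and rounding the coefficients down gives the following bounds.

| $v$ | lower bound for $\Gamma(u,v)$ | positive for | reason |
|---|---|---|---|
| $0.25$ | $3.68u^2-5.051u+1.734$ | all $u$ | negative discriminant |
| $0.45$ | $3.842u^2-5.462u+1.942$ | all $u$ | negative discriminant |
| $1$ | $4.3u^2-6.65u+2.515$ | $u\le0.645$ | decreasing, endpoint value $>0.01$ |
| $3$ | $6.16u^2-11.7u+4.59$ | $u\le0.53$ | decreasing, endpoint value $>0.1$ |

By (4), $v\ge0.45$ implies $u\le0.645$, and $v\ge1$ implies $u\le0.53$. Concavity on each of the intervals $[0.25,0.45]$, $[0.45,1]$ and $[1,3]$ now gives $\Gamma(u,v)>0$. ∎

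The next statement holds for any distribution of signs with mean zero.

**Proposition 1.** *If $S$ is reduced, then $2D(S)\ge\operatorname{tr}\varphi(R)$.*

*Proof.* Flip each coordinate of $S$ independently at rate $1/2$ for time $t$, and set $p=e^{-2t}$. The resulting vector $S^{(p)}$ has covariance $I+pR$. Its law $\nu$ has full support for $t>0$ and satisfies
$$\partial_t\nu(s)=\frac12\sum_i\big(\nu(s^i)-\nu(s)\big),$$
where $s^i$ is $s$ with coordinate $i$ flipped. Differentiating $\sum_s\nu(s)\log\nu(s)$ and grouping $s$ with $s^i$ gives
$$\frac d{dp}D(S^{(p)})=\frac1{2p}\sum_i\mathbb E\big[\mu_{i,p}\operatorname{artanh}\mu_{i,p}\big],\qquad \mu_{i,p}=\mathbb E\big[S_i^{(p)}\mid S_{-i}^{(p)}\big].\tag{7}$$

Let $x_j>-1$ be the eigenvalues of $R$, with orthonormal eigenvectors $z_j$. Let $\xi_i$ take the value $x_j$ with probability $(z_j)_i^2$, so that $\mathbb Ef(\xi_i)=f(R)_{ii}$ for every $f$. In particular, $\mathbb E\xi_i=0$. By (3), $y_1(\xi_i)=r_i/(1-r_i)\le9/16$. Applying (2) and (3) to $S^{(p)}$ gives
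$$\mathbb E\mu_{i,p}^2\ge\frac{y_p(\xi_i)}{1+y_p(\xi_i)}.$$

Comparison of power series shows that $x\operatorname{artanh}x\ge x^2/(1-x^2/3)$. The right side is convex and increasing in $x^2$. By Jensen's inequality, the $i$th expectation in (7) is therefore at least $\chi(y_p(\xi_i))$. The deficit is continuous in $p\in[0,1]$ and vanishes at $p=0$. Integrating (7) and using Lemma 3, we obtain
$$2D(S)\ge\sum_iF(\xi_i)\ge\sum_i\mathbb E\varphi(\xi_i)=\operatorname{tr}\varphi(R).\qquad∎$$

### 3.2 From the spectrum of the signs to the spectrum of the weights

Write $\sigma_k(G)$ for the sum of the $k$ smallest eigenvalues of $G$. To account for the nonlinearity in (1) without losing a constant factor, we correct the projection onto the corresponding eigenvectors entry by entry.

**Proposition 2.** *Let $G$ be an $M\times M$ correlation matrix whose sign vector is reduced. For $0\le k\le M$,*
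$$\operatorname{tr}\varphi(R)\ge2\kappa k-a\beta\,\sigma_k(G)+\frac{k^2}{500M}.$$

*Proof.* Let $\Pi$ be an orthogonal projection of rank $k$ with $\langle\Pi,G\rangle=\sigma_k(G)$. Define
$$h(x)=1-\frac{\sin(\pi x/2)}{\pi x/2},\qquad h(0)=0,\qquad Y=\beta\,\Pi\circ h[R],\qquad \varepsilon=0.0975.$$
The matrix $Y$ is symmetric with zero diagonal. We need three facts about it.

First, (1) says that $aG_{ij}=R_{ij}(1-h(R_{ij}))$ for $i\ne j$. Therefore
$$\langle\beta\Pi-Y,R\rangle=a\beta\sum_{i\ne j}\Pi_{ij}G_{ij}=a\beta\big(\sigma_k(G)-k\big).\tag{8}$$

Second, $|R_{ij}|\le3/5$ by (2), so $0\le h(R_{ij})\le h(3/5)<0.1417<4\varepsilon(1-a)$. Comparing entries gives
$$\|Y\|_F^2\le4\varepsilon a\,\langle Y,\Pi\rangle.\tag{9}$$

Third, we claim that
$$\|Y\|\le0.182.\tag{10}$$
Let $\hat R_{ij}=\mathbb E[\hat S_iS_j]$. This matrix agrees with $R$ off the diagonal and has diagonal entries $r_i$. Its entries are inner products of vectors of norm at most $3/5$ with vectors of norm $1$. For every matrix $B$ and vectors $c,d$,
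$$c^\top(\hat R\circ B)d=\Big\langle\sum_ic_i\,e_i\otimes\hat S_i,\ (B\otimes\mathrm{id})\sum_jd_j\,e_j\otimes S_j\Big\rangle,$$
so $\|\hat R\circ B\|\le\frac35\|B\|$. Summing the power series of $h$ gives
$$\|h[\hat R]\circ B\|\le\Big(\frac{\sinh(3\pi/10)}{3\pi/10}-1\Big)\|B\|\le0.155\,\|B\|.$$
Now
$$Y/\beta=h[\hat R]\circ\big(\Pi-\tfrac12I\big)+\operatorname{diag}\big((\tfrac12-\Pi_{ii})\,h(r_i)\big).$$
Here $\|\Pi-\frac12I\|=\frac12$ and $0\le h(r_i)\le h(9/25)<0.0525$. Hence $\|Y\|\le\frac\beta2(0.155+0.0525)$, which proves (10).

Split $R=R'+R''$ spectrally, where $R'$ has eigenvalues $x_j'=\min(x_j,1)$ and $R''$ has eigenvalues $(x_j-1)_+$. Put $B=R'+a\Pi$ and $s=k/(50M)$. Since $\operatorname{tr}Y=0$,
$$\langle Y,R\rangle=\langle Y,B-sI\rangle-a\langle Y,\Pi\rangle+\langle Y,R''\rangle.$$
The first term on the right is at most $\varepsilon\|B-sI\|_F^2+\|Y\|_F^2/(4\varepsilon)$. Using (9), (10) and $\operatorname{tr}B=ak-\operatorname{tr}R''$, we get
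$$\begin{aligned}\langle Y,R\rangle&\le\varepsilon\|B\|_F^2-2\varepsilon s\,(ak-\operatorname{tr}R'')+\varepsilon s^2M+0.182\operatorname{tr}R''\\&\le\varepsilon\|B\|_F^2+0.1859\operatorname{tr}R''-\frac{k^2}{500M}.\end{aligned}$$
Combine this with (8) and $2\kappa=a\beta-q$:
$$2\kappa k-a\beta\,\sigma_k(G)+\frac{k^2}{500M}\le-\langle\Pi,\beta R+qI\rangle+\varepsilon\|B\|_F^2+0.1859\operatorname{tr}R''.$$
Set $\rho_j=z_j^\top\Pi z_j\in[0,1]$, where $z_j$ are the eigenvectors of $R$. Because $\Pi^2=\Pi$, the right side equals
$$\sum_j\Big[(1-\rho_j)\,\varepsilon (x_j')^2+\rho_j\big(-\beta x_j-q+\varepsilon(x_j'+a)^2\big)+0.1859\,(x_j-1)_+\Big].$$
It remains to show that the $j$th summand is at most $\varphi(x_j)$.

If $x_j\le0$, then $\varepsilon<1/10$ shows that the summand is at most $\max\{x_j^2/10,\,T(-x_j)\}=\varphi(x_j)$.

If $x_j>0$, the summand is decreasing in $\rho_j$, so it is at most $\varepsilon(x_j')^2+0.1859(x_j-1)_+$. Since $\ell''$ is nonincreasing, so is $\ell(x)/x^2$ for $x>0$. Also
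$$\ell(1)=\frac{133}{640}-\tau\log\frac{16}{13}>0.098>\varepsilon,\qquad \ell'(1)=0.1859375.$$
These facts and the convexity of $\ell$ bound the summand by $\ell(x_j)=\varphi(x_j)$. ∎

### 3.3 The spectral inequality

We can now remove the assumption that the sign vector is reduced.

**Theorem 1.** *For every $M\times M$ correlation matrix $G$ and every integer $0\le k\le M$,*
$$D(G)\ge\kappa k-\frac{2}{\pi(\pi-2)}\,\sigma_k(G)+\frac{k^2}{1000M}.$$
*In particular, $D(G)\ge\kappa\,(M-\operatorname{rank}G)$.*

*Proof.* The coefficient of $\sigma_k(G)$ is $a\beta/2$. The case $k=0$ is trivial. If the sign vector is reduced, which is always so for $M=1$, the claim follows from Propositions 1 and 2.

Otherwise, we use induction on $M$. Choose $i$ with $r_i>9/25$, and let $G'$ be $G$ without row and column $i$. By Lemma 2,
$$D(G)-D(G')\ge0.1908>\kappa+0.002.$$
Cauchy interlacing and $G\succeq0$ give $\sigma_{k-1}(G')\le\sigma_k(G)$. Moreover,
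$$\frac{k^2}M-\frac{(k-1)^2}{M-1}\le\frac{2k-1}M\le2.$$
The inequality for $(G',k-1)$ therefore implies the inequality for $(G,k)$. ∎

Theorem 1 also constrains layers that realize every activation pattern. Convolutional layers are an example.

**Corollary 1.** *Consider a single-channel convolutional ReLU layer on images of $m$ pixels, with circular padding, stride one, zero bias, and a filter $f$ of Euclidean norm one. Let $\hat f$ be the unnormalized discrete Fourier transform of $f$. The entropy of the layer is at most*
$$m\log2-\sum_\zeta\Big(\kappa-\frac{2\,|\hat f(\zeta)|^2}{\pi(\pi-2)}\Big)_+,$$
*where $\zeta$ runs over the $m$ frequencies.*

*Proof.* Let $W$ be the convolution matrix. The activation pattern has the law of $\operatorname{sign}(Wg')$, and $WW^\top$ is a correlation matrix with eigenvalues $|\hat f(\zeta)|^2$. Apply Theorem 1, taking $k$ to be the number of positive summands. ∎

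If $\hat f$ has no zeros, this layer has all $2^m$ linear regions. Each sufficiently attenuated frequency still costs entropy.

## 4 Layers of nearly maximal entropy

Let $G_l$ be the Gram matrix of the $l\ge2$ vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{l-1}$. Its kernel is spanned by the all-ones vector $\mathbf 1$.

**Proposition 3.** *We have $D(G_l)=\kappa+O(1/l)$.*

*Proof.* Theorem 1 gives $D(G_l)\ge\kappa$, so we need only the upper bound.

Let $Z\sim\mathsf N(0,I_l)$ and write $Z=X+\zeta\mathbf 1/\sqrt l$, where $X\perp\mathbf 1$ and $\zeta$ is an independent standard normal variable. Then $X$ has correlation matrix $G_l$. Let $\nu$ be the law of $\operatorname{sign}X$. For $s\in\{\pm1\}^l$, let $f_s$ be the density of $l^{-1/2}\sum_is_i|Z_i|$. Computing the joint law of $(\operatorname{sign}Z,\zeta)$ in two ways gives
$$2^{-l}f_s(z)=\frac{e^{-z^2/2}}{\sqrt{2\pi}}\ \mathbb P\big(\operatorname{sign}(X+z\mathbf 1/\sqrt l)=s\big).$$
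Both sides are continuous in $z$. Hence $\lambda(s):=2^l\nu(s)=\sqrt{2\pi}f_s(0)$.

Put $x=l^{-1/2}\sum_is_i$. The density $f_s$ has mean $\sqrt a\,x$ and variance $1-a$. We claim that, uniformly in $s$,
$$\lambda(s)=\Lambda(x)+O\Big(\frac{1+|x|}l\Big),\qquad\text{where }\Lambda(x)=\frac{e^{-\beta x^2/2}}{\sqrt{1-a}}.\tag{11}$$
Let $\psi$ be the characteristic function of $|Z_1|-\sqrt a$. For a small fixed $c>0$ and $|t|\le c\sqrt l$, Taylor expansion of $\log\psi$ gives
$$\prod_j\psi(s_jt/\sqrt l)=\exp\Big(-\frac{(1-a)t^2}2+\frac{\mathrm i\,c_3\,xt^3}l+O\Big(\frac{t^4}l\Big)\Big),$$
where $c_3$ is a real constant. If $c$ is small enough, this differs from $e^{-(1-a)t^2/2}$ by
$$O\big((|x||t|^3+t^4)/l\big)\,e^{-(1-a)t^2/4}.$$
The integral of its modulus over $|t|>c\sqrt l$ is exponentially small in $l$, because $\psi\in L^2$ and $\sup_{|t|\ge c}|\psi(t)|<1$. Fourier inversion proves (11).

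In particular, $\lambda$ and $\Lambda$ are uniformly bounded. It follows that
$$\lambda\log\lambda-\Lambda\log\Lambda\le O\big(|\lambda-\Lambda|\,(1+|\log\Lambda|)\big).$$
Indeed, for $\lambda\le\Lambda$ we use $\lambda\log\lambda\le\lambda\log\Lambda$, and for $\lambda>\Lambda$ we use the mean value theorem. Average over uniform $s$. Since $|\log\Lambda(x)|=O(1+x^2)$ and $\mathbb Ex^4\le3$,
$$D(G_l)=\mathbb E[\lambda\log\lambda]\le\mathbb E[\Lambda(x)\log\Lambda(x)]+O(1/l).$$

The function $\Lambda\log\Lambda$ has a bounded fourth derivative, and a uniform sign has the same first three moments as a standard normal variable. Replacing the $s_i$ by normal variables one at a time therefore changes the last expectation by $O(1/l)$ in total. Finally, $\Lambda$ is the density of $\mathsf N(0,1-a)$ with respect to $\mathsf N(0,1)$. For standard normal $x$, the expectation is thus
$$\frac L2-\frac{\beta(1-a)}2=\kappa.\qquad∎$$

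Call a layer *generic* if any $n+1$ of the vectors in Lemma 1 are linearly independent. Such a layer has the maximal number $\sum_{j\le n}\binom mj$ of linear regions [15].

**Theorem 2.** *There is an absolute constant $C$ such that, for all $m>n\ge1$,*
$$\frac{(m-n)^2}{1000\,(m+1)}\ \le\ m\log2-\kappa\,(m-n)-\mathcal H^n_m\ \le\ C\,\frac{(m-n)^2}m.$$
*The supremum defining $\mathcal H_m^n$ is unchanged if it is restricted to generic layers.*

*Proof.* Put $M=m+1$ and $k=m-n$. The Gram matrix in Lemma 1 has rank at most $M-k$, so $\sigma_k(G)=0$. Theorem 1 gives the left inequality.

Conversely, any $M$ unit vectors in $\mathbb R^{n+1}$ can be rotated so that the first is $e_0$. An arbitrarily small perturbation of the others then defines a generic layer. The probabilities of the sign patterns depend continuously on the vectors, by dominated convergence. Hence the supremum, over all layers or over generic ones, equals $m\log2-\min D(G)$, where $G$ ranges over $M\times M$ correlation matrices of rank at most $M-k$.

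If $M\ge2k$, write $M=l_1+\dots+l_k$ with every $l_j\ge\lfloor M/k\rfloor$. Let $G$ be block diagonal with blocks $G_{l_j}$. It has rank $M-k$, and its blocks of signs are independent. By Proposition 3,
$$D(G)=\sum_jD(G_{l_j})=\kappa k+O(k^2/M).$$
If $M<2k$, then $m<4k^2/m$, and the right inequality follows from $\mathcal H_m^n\ge0$. ∎

For example, a single unit beyond the input dimension gives
$$\mathcal H_{n+1}^n=(n+1)\log2-\kappa-\Theta(1/n),$$
although a generic layer misses only one of its $2^{n+1}$ patterns. With more units, the sampler repeats itself exponentially more often than the region count suggests.

**Corollary 2.** *Consider a generic layer with $n<m\le2n+1$ and $N$ linear regions. Two independent samples from Algorithm 2 of [5] fall in the same region with probability at least $e^{\kappa(m-n)}/(2N)$.*

*Proof.* By Jensen's inequality and Theorem 2,
$$\sum_v\pi_v^2\ge\exp\Big(\sum_v\pi_v\log\pi_v\Big)\ge2^{-m}e^{\kappa(m-n)}.$$
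In this range, $N=\sum_{j\le n}\binom mj\ge2^{m-1}$. ∎

## 5 Conclusion

The number of linear regions of a ReLU layer stays comparable to $2^m$ until $m=2n$, but their solid angles lose entropy as soon as $m>n$. We determined the optimal loss $\kappa$ per additional unit and the order of the next term. The coefficient of that term remains open, and with it the exact entropy per unit at a fixed ratio $m/n>1$. Our results allow arbitrary biases under the sampling distribution of [5], and Theorem 1 also covers bias-free layers with any centered Gaussian input. We do not know whether the same constant holds when nonzero biases are combined with Gaussian inputs.
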